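# A telescoping proof of stability for output-feedback MPC of exponentially incrementally ISS systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the stability theorem of Bonassi, La Bella, Farina and Scattolini for observer-based Nonlinear Model Predictive Control (NMPC). As in their work, the plant is exponentially incrementally Input-to-State Stable (δISS) on an invariant set, only the input is constrained, the observer converges exponentially, and the weights and the simulation horizon satisfy two explicit inequalities. The proof follows one number: the square root of the cost already paid plus the cost still planned. At each step this number grows by at most a fixed multiple of the estimation error, and asymptotic stability follows by summation. No optimal value function, contraction estimate or perturbation theorem is needed. For trajectories whose states and estimates stay in the invariant set, the same sum bounds the closed-loop cost and implies exponential convergence.

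## 1 Introduction

Stability of Model Predictive Control (MPC) is usually obtained from a terminal cost and a terminal set [8]. These are hard to compute for black-box models such as recurrent neural networks. An alternative, going back to [7] and analyzed further in [4], is to obtain the terminal cost by simulating the model beyond the prediction horizon. The state of a black-box model is also unmeasured, so the predictions must start from an estimate.

Bonassi, La Bella, Farina and Scattolini [1] handle both issues for exponentially δISS systems. Their main result, [1, Theorem 1], gives an explicit simulation length that makes the observer-based loop stable. Its proof bounds the optimal cost from both sides and compares the predictions issued from two successive estimates. It then expands the squares, bounds the cross terms along the horizon, and invokes the perturbation theory of [11].

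Other routes are available for related schemes. A finite-gain analysis of certainty-equivalent output feedback is given in [5]. For a simulated terminal cost and Lipschitz dynamics, [3, Theorem 3] shows that the optimal cost contracts up to perturbation terms. Cross terms can be avoided by taking the square root of the optimal cost, as done in [6] and [12] for inexact optimization. The closest argument to ours is that of Schiller, Buschermöhle and Müller [9], who apply this device locally to output-feedback MPC with terminal ingredients. They show that the square root of the value function is Lipschitz and contracts under state feedback, and then analyze its interconnection with the estimator.

The present note shows that the value function and its contraction can be left out. We evaluate the controller's plan at the *true* state, add the cost paid so far, and only then take the square root. This quantity is nonincreasing up to summable errors, which is enough to prove the theorem. Two ingredients are borrowed: shifting the input sequence and telescoping the cost are classical in nominal MPC [8], and the square root appears in [6, 9, 12]. The simplification comes from placing the past cost under the root.

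Section 2 gives the setting, and Section 3 states the theorem and compares the proofs. Section 4 treats Gated Recurrent Units (GRUs). Section 5 gives an example on the role of the invariant set, and Section 6 concludes. The proofs, which rely on no cited result, are in the Appendix.

### Notation

The Euclidean norm is $\|\cdot\|$, and $\|v\|_A^2=v'Av$. The largest and smallest singular values of $A$ are $\bar\varsigma_A$ and $\underline\varsigma_A$. Bold letters denote finite input sequences, and $\circ$ is the entrywise product.

## 2 Control problem

The plant is

$$
x_{k+1}=\varphi(x_k,u_k),\qquad y_k=g(x_k), \tag{1}
$$

with inputs in a compact set $\mathcal U\subset\mathbb R^{n_u}$. A set $\mathcal X\subseteq\mathbb R^{n_x}$, possibly unbounded, is invariant: $\varphi(x,u)\in\mathcal X$ for all $x\in\mathcal X$ and $u\in\mathcal U$.

**Definition 1 (Exponential δISS).** The plant is exponentially δISS if, for some $\mu>0$, $\lambda\in(0,1)$ and $\gamma\in\mathcal K_\infty$, any two trajectories starting in $\mathcal X$ with inputs in $\mathcal U$ satisfy, for all $k\ge0$,

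$$
\|x_{a,k}-x_{b,k}\|\le\mu\lambda^k\|x_{a,0}-x_{b,0}\|+\gamma\Big(\max_{0\le j\le k}\|u_{a,j}-u_{b,j}\|\Big). \tag{2}
$$

### 2.1 Problem statement

Fix a setpoint $\bar y$ and a compact set $\tilde{\mathcal U}\subseteq\mathcal U$ of admissible inputs.

**Assumption 1.** Some $\bar x\in\operatorname{Int}(\mathcal X)$ and $\bar u\in\tilde{\mathcal U}$ satisfy $\varphi(\bar x,\bar u)=\bar x$ and $g(\bar x)=\bar y$.

**Problem 1.** Stabilize $\bar x$ from output measurements, using inputs in $\tilde{\mathcal U}$.

### 2.2 Control architecture

The controller receives an estimate produced by an observer,

$$
\hat x_{k+1}=\varphi_o(\hat x_k,u_k,y_k). \tag{3}
$$

We write $e_k=\hat x_k-x_k$ for the estimation error.

**Definition 2 (Weak exponential observer).** We call (3) a weak exponential observer if, for some $\mu_o>0$ and $\lambda_o\in(0,1)$,

$$
\|e_k\|\le\mu_o\lambda_o^k\|e_0\| \tag{4}
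$$

for all $k\ge0$, all $x_0,\hat x_0\in\mathcal X$ and all input sequences in $\mathcal U$.

## 3 Nonlinear MPC formulation and stability

Fix integers $N\ge1$ and $M\ge0$ and symmetric positive definite matrices $Q,R,S$. The stage cost is

$$
\ell(x,u)=\|x-\bar x\|_Q^2+\|u-\bar u\|_R^2 .
$$

A *plan* is a sequence $\mathbf v=(v_0,\dots,v_{N-1})\in\tilde{\mathcal U}^N$, continued by $v_\tau=\bar u$ for $\tau\ge N$. Its *prediction* from $x$ is given by $\xi_0=x$ and $\xi_{\tau+1}=\varphi(\xi_\tau,v_\tau)$. Its cost is

$$
J(x,\mathbf v)=\sum_{\tau=0}^{N-1}\ell(\xi_\tau,v_\tau)+\sum_{\tau=N}^{N+M}\|\xi_\tau-\bar x\|_S^2 . \tag{5}
$$

At time $k$, the controller of [1] selects any

$$
\mathbf u_k\in\operatorname*{arg\,min}_{\mathbf v\in\tilde{\mathcal U}^N}J(\hat x_k,\mathbf v) \tag{6}
$$

and applies its first entry as $u_k$. A minimizer exists whenever $\hat x_k\in\mathcal X$, because (2) makes $J(\hat x_k,\cdot)$ continuous on the compact set $\tilde{\mathcal U}^N$.

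**Theorem 1.** *Let (1) be exponentially δISS, let Assumption 1 hold, and let (3) be a weak exponential observer. Suppose that*

$$
\bar\varsigma_Q<\underline\varsigma_S,\qquad
M>\frac12\log_\lambda\!\left(\frac{\underline\varsigma_S-\bar\varsigma_Q}{\mu^2\,\bar\varsigma_S}\right)-1 . \tag{7}
$$

*Then the closed loop (1), (3), (6) has the following properties.*

*(i) The point $(x,\hat x)=(\bar x,\bar x)$ is an asymptotically stable equilibrium.*

*(ii) Every trajectory with $x_0\in\mathcal X$ and $\hat x_k\in\mathcal X$ for all $k\ge0$ satisfies $(x_k,\hat x_k,u_k)\to(\bar x,\bar x,\bar u)$. Moreover, with $L=\mu\sqrt{\bar\varsigma_S/(1-\lambda^2)}$,*

$$
\Big(\sum_{k=0}^\infty\ell(x_k,u_k)\Big)^{1/2}\le B:=L\|x_0-\bar x\|+\frac{2L\mu_o}{1-\lambda_o}\|e_0\| . \tag{8}
$$

*Proof.* Given in Appendix A.1.

Part (i) is [1, Theorem 1], with no added hypothesis. That statement specifies no region of attraction. Its proof applies (2) to predictions issued from $\hat x_k$, so it concerns trajectories whose estimates lie in $\mathcal X$. Part (ii) covers all of these, and Section 5 shows that the restriction cannot simply be dropped.

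A convergence rate is not part of the original theorem, but one follows from (8).

**Proposition 1.** *Under the hypotheses of Theorem 1, let $s_k=\|x_k-\bar x\|^2+\|e_k\|^2$. Every trajectory as in part (ii) satisfies $s_k\le C(1-1/C)^k s_0$, where*

$$
C=\frac{L^2}{\underline\varsigma_Q}\Big(1+\frac{4\mu_o^2}{(1-\lambda_o)^2}\Big)+\frac{\mu_o^2}{1-\lambda_o^2}>1 .
$$

*Proof.* Given in Appendix A.2.

**Remark 1 (Comparison of the proofs).** The shortest alternative that we know is to adapt [9] to the present setting. After removing what [9] needs for state constraints and disturbances, four steps remain:

1. Prove that the square root of the value function is Lipschitz [9, Lemma 6].
2. Combine the nominal decrease with quadratic bounds to obtain a contraction factor [9, Lemma 8].
3. Compare the true and predicted successor states to obtain a perturbed contraction [9, Lemma 10].
4. Analyze its cascade with the estimation error [9, Theorem 11].

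Our proof keeps only the triangle inequality behind step 1 and the shift inequality behind step 2. It joins them in one chain and sums over time. Stability and convergence are then read from the same bound. The longer route has the advantage of also treating persistent estimation errors, which do not occur in Theorem 1.

**Remark 2 (Inexact minimization).** The proof of Theorem 1 uses optimality only through $J(\hat x_k,\mathbf u_k)\le J(\hat x_k,\mathbf w_k)$. Here $\mathbf w_k$ is the shifted previous plan, and $\mathbf w_0=(\bar u,\dots,\bar u)$. Part (ii) therefore holds for any solver that returns a plan no worse than this warm start, in the spirit of [10].

## 4 Application to GRUs

The GRU model and the GRU observer of [1, Section 4] both have updates of the form

$$
x^+=z\circ x+(1-z)\circ r,
$$

where the entries of $z$ lie in $(0,1)$ and those of $r$ lie in $(-1,1)$. Each entry of $x^+$ is thus a convex combination of the corresponding entry of $x$ and a number in $(-1,1)$. Hence any box $\mathcal X=[-\check x,\check x]^{n_x}$ with $\check x\ge1$ is invariant for both the model and the observer.

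Whenever such a pair meets the hypotheses of Theorem 1, the bound (8) and Proposition 1 therefore hold for every $(x_0,\hat x_0)\in\mathcal X\times\mathcal X$. Ways to verify (2) and (4) from the network weights are discussed in [1, Section 4].

## 5 An example

The standing assumptions say nothing about $\varphi$ outside $\mathcal X$. The following example shows that convergence can fail once the estimate leaves that set, even if $x_0,\hat x_0\in\mathcal X$.

Take $\mathcal X=\mathcal U=\tilde{\mathcal U}=[-1,1]$, $g(x)=x$, $\bar x=\bar u=0$, and

$$
\varphi(x,u)=\begin{cases}(x+u)/2,&x\le1,\\ 2-u,&x>1,\end{cases}
\qquad
\varphi_o(\hat x,u,y)=\varphi(y,u)+\tfrac34|\hat x-y| .
$$

Then (2) holds with $\mu=1$, $\lambda=1/2$ and $\gamma(s)=s$, and (4) holds with $\mu_o=1$ and $\lambda_o=3/4$. The choice $N=M=1$, $Q=R=1$, $S=2$ satisfies (7).

If $\hat x>1$, the input $v=1$ gives $\xi_1=1$, $\xi_2=1/2$ and $J=\hat x^2+7/2$. Any $v<1$ gives $\xi_2=2$ and $J\ge\hat x^2+8$. So the controller applies $u=1$ whenever $\hat x>1$.

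Start from $x_0=1$ and $\hat x_0=0$. Then $u_0=0$, and by induction, for all $k\ge1$,

$$
x_k=1-2^{-k},\qquad \hat x_k=x_k+(3/4)^k>1,\qquad u_k=1 .
$$

Thus $x_k\to1\ne\bar x$, although the equilibrium is locally asymptotically stable by Theorem 1(i).

## 6 Conclusions

The stability theorem of [1] follows from a triangle inequality, a shift of the plan and a telescoping sum. For trajectories whose states and estimates remain in the invariant set, the argument also yields a cost bound and an exponential rate. Their constants do not depend on $N$, nor on $M$ once (7) holds.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Translate the coordinates so that $\bar x=0$ and $\bar u=0$. Fix a closed-loop trajectory with $x_0,\hat x_0\in\mathcal X$. By invariance, the true states and all predictions from points of $\mathcal X$ lie in $\mathcal X$. For $x\in\mathcal X$ and a plan $\mathbf v$, put

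$$
F_k(x,\mathbf v)=\Big(\sum_{j<k}\ell(x_j,u_j)+J(x,\mathbf v)\Big)^{1/2}.
$$

The sum over $j<k$ does not depend on $(x,\mathbf v)$. In particular, $\mathbf u_k$ minimizes $F_k(\hat x_k,\cdot)$ when $\hat x_k\in\mathcal X$.

**Changing the state.** The number $F_k(x,\mathbf v)$ is the Euclidean norm of a stacked vector. Its blocks are $Q^{1/2}\xi_\tau$ for $\tau<N$, $S^{1/2}\xi_\tau$ for $N\le\tau\le N+M$, and further blocks that do not depend on $x$. Replace $x$ by $z\in\mathcal X$, keeping $\mathbf v$ fixed. By (2) and $\bar\varsigma_Q<\bar\varsigma_S$, block $\tau$ moves by at most $\sqrt{\bar\varsigma_S}\,\mu\lambda^\tau\|x-z\|$. The squares of these bounds sum to at most $L^2\|x-z\|^2$, so the triangle inequality gives

$$
|F_k(x,\mathbf v)-F_k(z,\mathbf v)|\le L\|x-z\| . \tag{A.1}
$$

**Advancing time.** Let $\mathbf w_0=\mathbf 0$, and let $\mathbf w_{k+1}$ be the plan obtained from $\mathbf u_k$ by deleting its first entry and appending $0$. Set

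$$
c_k=F_k(x_k,\mathbf w_k).
$$

Let $\xi_0,\xi_1,\dots$ be the prediction of $\mathbf u_k$ from the true state $x_k$. Then $\xi_1=x_{k+1}$, and the prediction of $\mathbf w_{k+1}$ from $x_{k+1}$ is $\xi_1,\xi_2,\dots$. Cancelling common terms,

$$
\begin{aligned}
c_{k+1}^2-F_k(x_k,\mathbf u_k)^2
&=\|\xi_N\|_Q^2-\|\xi_N\|_S^2+\|\xi_{N+M+1}\|_S^2\\
&\le\big(\bar\varsigma_Q-\underline\varsigma_S+\bar\varsigma_S\,\mu^2\lambda^{2(M+1)}\big)\|\xi_N\|^2\le0 .
\end{aligned} \tag{A.2}
$$

The first inequality uses (2) to compare the zero-input trajectory from $\xi_N$ with the equilibrium. The second holds because (7) says that $\bar\varsigma_S\,\mu^2\lambda^{2(M+1)}<\underline\varsigma_S-\bar\varsigma_Q$.

**Summing.** Suppose that $\hat x_k\in\mathcal X$. Using in turn (A.2), (A.1), optimality and (A.1) again,

$$
\begin{aligned}
c_{k+1}\le F_k(x_k,\mathbf u_k)
&\le F_k(\hat x_k,\mathbf u_k)+L\|e_k\|\\
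&\le F_k(\hat x_k,\mathbf w_k)+L\|e_k\|\le c_k+2L\|e_k\| .
\end{aligned}
$$

Also $c_0\le L\|x_0\|$, by (A.1) and $F_0(0,\mathbf 0)=0$. Summing and using (4), we obtain $c_k\le B$, provided that $\hat x_j\in\mathcal X$ for all $j<k$. Under that proviso,

$$
\sum_{j<k}\ell(x_j,u_j)+\|x_k\|_Q^2\le c_k^2\le B^2 . \tag{A.3}
$$

**Part (ii).** Here (A.3) holds for every $k$, which gives (8). The terms of a convergent series tend to zero, so $x_k\to0$ and $u_k\to0$. By (4), also $\hat x_k\to0$.

**Part (i).** Whenever (A.3) holds, both $\|x_k\|$ and $\|\hat x_k\|$ are at most

$$
r=B/\sqrt{\underline\varsigma_Q}+\mu_o\|e_0\| .
$$

This radius tends to zero with $(x_0,\hat x_0)$, and equals zero at $(0,0)$. Since $0\in\operatorname{Int}(\mathcal X)$, for all small enough initial conditions the set $\mathcal X$ contains $x_0$, $\hat x_0$ and the closed ball of radius $r$ about $0$. Then $\hat x_j\in\mathcal X$ for all $j<k$ implies $\hat x_k\in\mathcal X$, so by induction the proviso holds for every $k$. The bound by $r$ gives Lyapunov stability, and part (ii) gives convergence. ∎

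### A.2 Proof of Proposition 1

We use the standard tail-sum argument associated with Datko's theorem [2]. Taking $k=0$ and equal inputs in (2) shows that $\mu\ge1$. Hence $L^2>\underline\varsigma_Q$ and $C>1$.

By (8), (4) and the Cauchy–Schwarz inequality,

$$
\sum_{j\ge0}s_j\le\frac{B^2}{\underline\varsigma_Q}+\frac{\mu_o^2}{1-\lambda_o^2}\|e_0\|^2\le Cs_0 .
$$

The trajectory from time $k$ onward is again a trajectory as in Theorem 1(ii). Thus $t_k:=\sum_{j\ge k}s_j\le Cs_k$ for every $k$, and

$$
t_{k+1}=t_k-s_k\le(1-1/C)\,t_k .
$$

It follows that $s_k\le t_k\le C(1-1/C)^ks_0$. ∎

## References

[1] F. Bonassi, A. La Bella, M. Farina, and R. Scattolini. Nonlinear MPC design for incrementally ISS systems with application to GRU networks. *Automatica*, 159:111381, 2024. arXiv:2309.16428.

[2] R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. *Journal of Mathematical Analysis and Applications*, 32:610–616, 1970.

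[3] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[4] J. Köhler and F. Allgöwer. Stability and performance in MPC using a finite-tail cost. arXiv:2101.04738, 2021.

[5] J. Köhler, M. A. Müller, and F. Allgöwer. Constrained nonlinear output regulation using model predictive control – extended version. arXiv:2005.12413, 2020.

[6] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra. An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization. arXiv:2009.12294, 2020.

[7] L. Magni, G. De Nicolao, L. Magnani, and R. Scattolini. A stabilizing model-based predictive control algorithm for nonlinear systems. *Automatica*, 37(9):1351–1362, 2001.

[8] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert. Constrained model predictive control: Stability and optimality. *Automatica*, 36(6):789–814, 2000.

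[9] J. D. Schiller, P. Buschermöhle, and M. A. Müller. A unified framework for the theoretical analysis of output-feedback MPC. arXiv:2612.19720, 2026.

[10] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Transactions on Automatic Control*, 44(3):648–654, 1999.

[11] P. O. M. Scokaert, J. B. Rawlings, and E. S. Meadows. Discrete-time stability with perturbations: Application to model predictive control. *Automatica*, 33(3):463–470, 1997.

[12] A. Zanelli, Q. Tran-Dinh, and M. Diehl. A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. *Automatica*, 134:109901, 2021.
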